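\documentclass[10pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\gmax}{\gamma_{\max}}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Constant Step Size Least-Mean-Square beyond the Mean Square: The Exact Limit of Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Défossez and Bach showed that importance sampling can raise the mean-square stability threshold of least-mean-squares (LMS) to $2/\Tr H$ and no further, where $H$ is the second-order moment matrix of the inputs. Averaged LMS can, however, converge far beyond its mean-square threshold. We determine how large a step-size $\gamma$ resampling allows when only convergence is required, with no moment assumptions beyond order two. (a) For every $p\le 2$, stability of the $p$-th moment implies $\E|1-\gamma\|X\|^2|^p\le1$. This sharp reduction to dimension one bounds the tail index of LMS for any input distribution, and it fails for every $p>2$. (b) On noisy problems, the averaged iterate diverges for $\gamma>2/\Tr H$ under every sampling distribution, and we classify the distributions that reach this limit. (c) The limit is specific to moments of order at least one: for data without atoms, any step-size can be made stable in $L^p$ for any $p<1$. The best achievable critical moment thus jumps from $+\infty$ to exactly $1$ at $\gamma=2/\Tr H$.
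\end{abstract}

\section{Introduction}

Averaged stochastic gradient descent with a constant step-size $\gamma$ is a standard method for least-squares regression \citep{polyak,bach13}. \citet{db} showed that its initial condition is forgotten at the rate $1/(\gamma^2n^2)$, so that the main benefit of non-uniform sampling is to permit a larger $\gamma$. They proved that second-order moments can be stable only if $\gamma\le2/\Tr H$, whatever the sampling distribution, and that sampling proportionally to $\|X\|^2$ reaches this bound.

Second-order moments can explode because of events that a typical run never meets. There are problems on which averaged LMS converges almost surely with a step-size that is an arbitrarily large multiple of the mean-square threshold (Section~\ref{sec:examples}). Importance sampling is well placed to exploit this gap, since it can make large updates as rare as we wish. This suggests the following question.

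\begin{center}
\emph{Can some sampling distribution make averaged LMS converge with $\gamma>2/\Tr H$?}
\end{center}

The answer is no, even though the iterates themselves can often be stabilized at every step-size. Our results are as follows.

\begin{itemize}
\item[--] In Section~\ref{sec:comparison}, we bound the moments of order $p\le2$ of a product of i.i.d.\ symmetric matrices from both sides, with optimal constants. It follows that, for these moments, LMS is never more stable than the scalar LMS with input $\|X\|$.
\item[--] In Section~\ref{sec:averaging}, we show that these moments govern the averaged iterate in probability and almost surely. No density, invertibility or proximality assumption is needed, so finite datasets and arbitrary importance weights are covered.
\item[--] In Section~\ref{sec:sampling}, we deduce that $2/\Tr H$ is the exact limit of resampling for the averaged iterate. We find all sampling distributions that reach it, and show that the limit disappears for moments of order less than one.
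\end{itemize}

\subsection{Problem setup}
\label{sec:setup}

Let $d\ge2$ and let $(X,Y)\in\R^d\times\R$ have distribution $P$, with $\E\|X\|^2+\E Y^2<\infty$ and $X\ne0$ almost surely (a.s.). The matrix $H=\E[XX^T]$ is assumed invertible. The risk $f(w)=\E(X^Tw-Y)^2$ has a unique minimizer $w^*$, and the residual $\eps=Y-X^Tw^*$ satisfies $\E[\eps X]=0$.

\textbf{Averaged LMS.} Given a deterministic $w_0$ and i.i.d.\ samples $(X_i,Y_i)$, let
\[
w_i=w_{i-1}-\gamma X_i(X_i^Tw_{i-1}-Y_i),\qquad \bar w_n=\frac1n\sum_{i=0}^{n-1}w_i .
\]
With $\eta_i=w_i-w^*$ and $\bar\eta_n=\bar w_n-w^*$, we have $f(\bar w_n)-f(w^*)=\bar\eta_n^TH\bar\eta_n$ and
\begin{equation}
\label{eq:rec}
\eta_i=A_i\eta_{i-1}+b_i,\qquad A_i=I-\gamma X_iX_i^T,\qquad b_i=\gamma\eps_iX_i .
\end{equation}
We drop the index for a generic sample and write $A=I-s\,uu^T$, where
\[
s=\gamma\|X\|^2,\qquad u=X/\|X\|,\qquad \tau=\E s=\gamma\Tr H .
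\]
The algorithm is \emph{consistent} if $\bar w_n\to w^*$ in probability.

\textbf{Noise assumption.} Our divergence results require that no orthogonal block of the problem be noiseless:
\begin{itemize}
\item[(N)] There is no subspace $V\ne\R^d$ such that, a.s., either $X\in V$, or $X\perp V$ and $\eps=0$.
\end{itemize}
This holds if $\eps X$ is not supported in a proper subspace. It also holds if $\Prob(\eps\ne0)>0$ and $X$ is not supported in the union of two orthogonal proper subspaces. The model need not be well-specified.

\subsection{Related work}

\textbf{Mean-square stability and sampling.} The closest work is that of \citet{db}, who define the mean-square threshold $\gmax$ and optimize it over sampling distributions. Exact mean-square conditions for more general linearized dynamics are given by \citet{ma} and \citet{mulayoff}. \citet{wusu} use the necessary condition $\gamma\Tr H\le2$ to study implicit regularization. These necessary conditions rest on the linear recursion satisfied by second-order moments, which has no counterpart for $p<2$. Squared-norm sampling is that of the randomized Kaczmarz method \citep{sv,needell}.

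\textbf{Heavy tails.} The gap between mean-square and almost sure behavior of LMS is discussed by \citet{nascimento}. Following \citet{kesten}, \citet{gsz} showed that LMS can have a power-law stationary distribution. \citet{dm} extended this using the theory of \citet{glp}, and stable limits for the averages follow from \citet{gglp}. This theory assumes invertible matrices that generate a strongly irreducible and proximal semigroup. It characterizes the tail index through infinite matrix products, and the explicit formulas of \citet{gsz} and \citet{dm} require rotational invariance. \citet{jiao} bound the tail index for general data, but for a diffusion that models the algorithm. Our bound is explicit and holds for the algorithm itself under any input distribution.

\textbf{Moments of matrix products.} General lower bounds on the growth rate of moments are given by \citet{ogura} and \citet{morris}. Those of Morris lose factors that grow with $d$, whereas locating the threshold $2/\Tr H$ requires the exact constant. Trace inequalities were used to bound Lyapunov exponents by \citet{lemm}. Our divergence proof borrows the idea of joining long products by short connecting words \citep{feng}.

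\section{Linear algebra prerequisites}
\label{sec:algebra}

For a square matrix $B$, let $|B|=(B^TB)^{1/2}$ and $\|B\|_p^p=\Tr|B|^p$, and let $\|B\|_\op$ be the largest singular value. The Araki--Lieb--Thirring inequality \citep{lt,araki} states that, for positive semi-definite $B,C$ and $0<p\le2$,
\begin{equation}
\label{eq:alt}
\|BC\|_p^p=\Tr\big[(BC^2B)^{p/2}\big]\ \ge\ \Tr(B^pC^p).
\end{equation}
For $p=1$, this is the elementary bound $\|Z\|_1\ge\Tr Z$ with $Z=BC$. By the singular value decomposition, equality then forces $Z$ to be symmetric, that is, $BC=CB$.

For i.i.d.\ matrices $A_i$, let $M_n=A_n\cdots A_1$. If $\E\|A\|_\op^p<\infty$, submultiplicativity allows us to define
\begin{equation}
\label{eq:kappa}
\kappa(p)=\lim_{n\to\infty}\big(\E\|M_n\|_\op^p\big)^{1/n}=\inf_{n\ge1}\big(\E\|M_n\|_\op^p\big)^{1/n}.
\end{equation}
Otherwise we set $\kappa(p)=+\infty$. To prove that $\kappa(p)<1$, it suffices to find a norm $\nu$, an integer $n$ and $\rho<1$ with $\E\,\nu(M_nv)^p\le\rho\,\nu(v)^p$ for all $v$, provided that $\E\|A\|_\op^p<\infty$. By the inequalities of Jensen and Hölder, $\kappa(p)^{1/p}$ is non-decreasing and $\log\kappa$ is convex. The \emph{critical moment} is
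\[
\alpha=\sup\{p>0:\kappa(p)\le1\}\in[0,+\infty],
\]
with $\sup\emptyset=0$. Under the assumptions of \citet{dm}, it is the tail index of the stationary distribution of \eqref{eq:rec}.

\section{Main results}
\label{sec:main}

We first bound $\kappa(p)$, and then relate it to the averaged iterate. The theorems are proved in the Appendix.

\subsection{Comparison with dimension one}
\label{sec:comparison}

\begin{thm}[Moments of order at most two]
\label{thm:moments}
Let $0<p\le2$ and let $A_i$ be i.i.d.\ symmetric $d\times d$ matrices with $\E\|A\|_\op^p<\infty$. For all $n\ge1$,
\begin{equation}
\label{eq:sandwich}
\kappa(p)^n\ \le\ \E\|M_n\|_p^p\ \le\ d\,\kappa(p)^n .
\end{equation}
In particular, for LMS,
\begin{equation}
\label{eq:comparison}
\kappa(p)\ \ge\ 1+\frac1d\Big(\E\big|1-\gamma\|X\|^2\big|^p-1\Big).
\end{equation}
\end{thm}

Inequality \eqref{eq:comparison} holds trivially when the moment is infinite. It is attained for every $d$, every $p$ and every law of $\|X\|$, and it fails for every $p>2$ (Section~\ref{sec:examples}).

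Let $\alpha_0=\sup\{p>0:\E|1-s|^p\le1\}$ be the critical moment of the scalar LMS with input $\|X\|$. Then \eqref{eq:comparison} gives the dimension-free bound
\[
\min(\alpha,2)\le\alpha_0 .
\]
For comparison, the classical determinant argument, used by \citet{kahan} for over-relaxation, gives $\kappa(p)\ge\E|1-s|^{p/d}$ and hence only $\alpha\le d\,\alpha_0$.

By \eqref{eq:sandwich}, for $0<p\le2$,
\begin{equation}
\label{eq:closed}
\kappa(p)\le1\quad\Longleftrightarrow\quad \E\|M_n\|_p^p\le d\ \text{ for all } n\ge1 .
\end{equation}
By Fatou's lemma, this condition is preserved under limits in $p\in(0,2]$ and in $\gamma$.

\subsection{The averaged iterate}
\label{sec:averaging}

A large moment does not by itself say anything about typical runs. The next theorem shows that, in the presence of noise, the growth of moments is always felt by the average.

\begin{thm}[Rate of the averaged iterate]
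\label{thm:avg}
Let $0<p\le2$ and let $w_0$ be arbitrary.
\begin{itemize}
\item[(a)] If $\kappa(p)<1$ and $\E\|\eps X\|^p<\infty$, then $\E\max_{k\le n}\|k\bar\eta_k\|^p=O(n)$. If $\kappa(1)<1$, then $\bar w_n\to w^*$ a.s.
\item[(b)] If $\kappa(p)>1$ and \textup{(N)} holds, then the sequence $n^{1-1/p}\|\bar\eta_n\|$ is a.s.\ unbounded, and it is not bounded in probability.
\end{itemize}
\end{thm}

Part (a) uses standard arguments. The point of part (b) is that it needs nothing beyond (N), so that it applies to all sampling distributions.

The two parts give matching exponents. Assume (N), $\alpha<2$, $\E\|\eps X\|^\alpha<\infty$, and $\kappa(p_0)<1$ for some $p_0>0$. Convexity of $\log\kappa$ gives $\kappa(p)<1$ for all $0<p<\alpha$. Part (a) with the Borel--Cantelli lemma along powers of two, together with part (b), yields
\[
\limsup_{n\to\infty}\frac{\log\|\bar w_n-w^*\|}{\log n}=\frac1\alpha-1\qquad\text{a.s.}
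\]

\subsection{The meaning of the mean-square threshold}

When $\E\|X\|^4<\infty$, \citet{db} consider the self-adjoint operator $T$ on symmetric matrices given by $(I-\gamma T)B=\E[ABA]$. Since $(I-\gamma T)^nB=\E[M_nBM_n^T]$, the spectral radius of $I-\gamma T$ is $\kappa(2)$. They show that it is smaller than one for $\gamma<\gmax$ and larger than one for $\gamma>\gmax$, and they conjecture that the algorithm diverges in the second case.

In mean square, this is known \citep{ma,mulayoff}. Along trajectories it is false in general (Section~\ref{sec:examples}), and Theorem~\ref{thm:avg} gives the statement that replaces it. Under (N), for $\gamma>\gmax$, the sequence $n(f(\bar w_n)-f(w^*))$ is not bounded in probability. Thus $\gmax$ is the point where the rate $1/n$ is lost, while consistency may survive beyond it.

\section{Optimal sampling}
\label{sec:sampling}

\subsection{The limit of resampling}

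As in \citet{db}, a \emph{sampling distribution} is a probability $Q$ with the same null sets as $P$. Samples are drawn i.i.d.\ from $Q$, and gradients are multiplied by $c=\dd P/\dd Q$. This is LMS for the data $(\sqrt cX,\sqrt cY)$ under $Q$. The matrix $H$, the solution $w^*$ and all assumptions of Section~\ref{sec:setup}, including (N), are unchanged. Let $Q_*$ be squared-norm sampling, $\dd Q_*/\dd P=\|X\|^2/\Tr H$. Under $Q$, we have $A=I-s\,uu^T$ with
\[
s=\tau r,\qquad r=\frac{\dd Q_*}{\dd Q},\qquad \E_Q\,r=1 .
\]

Under $Q_*$, we have $\E A^2=I-(2-\tau)\gamma H$ and $\E\|b\|^2=\gamma^2(\Tr H)\,\E_P\,\eps^2$. Theorem~\ref{thm:avg}(a) thus recovers the known fact that $Q_*$ gives an excess risk $O(1/n)$ for all $\gamma<2/\Tr H$. No other choice goes further, even for mere consistency.

\begin{thm}[Largest step-size]
\label{thm:barrier}
Assume \textup{(N)}, and let $Q$ and $w_0$ be arbitrary.
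\begin{itemize}
\item[(a)] If $\gamma>2/\Tr H$, then $\alpha<1$. Moreover, for some $a>0$, the sequence $n^{-a}\|\bar w_n-w^*\|$ is a.s.\ unbounded and is not bounded in probability.
\item[(b)] If $1<p\le2$ and $n^{1-1/p}\|\bar w_n-w^*\|$ is bounded in probability, then
\begin{equation}
\label{eq:price}
\gamma\ \le\ \frac{2}{\Tr H}\cdot\frac{1}{1+(p-1)\big(\E_Q|r-1|^p\big)^{2/p}} .
\end{equation}
\end{itemize}
\end{thm}

Part (b) measures the cost of departing from $Q_*$ when a given polynomial rate is required.

The almost sure statement in (a) also holds for the average of the last half of the iterates. Indeed, with $S_n=n\bar\eta_n$, a bound $S_n-S_{\lfloor n/2\rfloor}=O(n^{1+a})$ implies $S_n=O(n^{1+a})$ by dyadic summation.

\subsection{Distributions that reach the limit}

The penalty in \eqref{eq:price} disappears at $p=1$, so distributions other than $Q_*$ might be consistent up to $2/\Tr H$. We now describe all of them.

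\begin{thm}[Optimal sampling distributions]
\label{thm:rigidity}
Assume \textup{(N)} and fix $w_0$. Averaged LMS with sampling distribution $Q$ is consistent for all $0<\gamma<2/\Tr H$ if and only if there are orthonormal vectors $e_1,\dots,e_k$, with $0\le k\le d$, such that:
\begin{itemize}
\item[(i)] a.s., $X$ is parallel to some $e_i$, or parallel to some $e_i\pm e_j$, or orthogonal to all the $e_i$;
\item[(ii)] a.s., $r\ge1/2$ if $X$ lies on one of the lines $\R e_i$, and $r=1$ otherwise;
\item[(iii)] $Q(X\in\R e_i)=Q_*(X\in\R e_i)$ for all $i$.
\end{itemize}
\end{thm}

The case $k=0$ is $Q=Q_*$. Other solutions require an orthogonal block of the data whose directions belong to the root system $\{\pm e_i,\ \pm e_i\pm e_j\}$, as with one-hot features and pairwise comparisons. By (ii) and (iii), $Q_*$ is the \emph{only} solution if $X$ gives no mass to any line, or if $P$ is a finite dataset with no two collinear inputs.

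\subsection{Moments of order less than one}

One might guess that Theorem~\ref{thm:barrier} holds because the iterates themselves become unstable. This is not the case.

\begin{thm}[No limit below order one]
\label{thm:below}
Let $\gamma>0$. Assume that there is an event $\mathcal B$ such that $H_{\mathcal B}=\E_P[XX^T1_{\mathcal B}]$ is invertible and $\gamma\Tr H_{\mathcal B}<2$. Then, for every $0<p<1$, there is a sampling distribution with $\kappa(p)<1$. If $P$ has no atoms, such an event exists for every $\gamma$.
\end{thm}

The construction samples almost always from $\mathcal B$, and accounts for the remaining data through rare and very large steps. The iterates then stay bounded in $L^p$ and forget $w_0$ exponentially fast. On a noiseless problem, $\sum_n\|\eta_n\|$ is a.s.\ finite and the average converges, so (N) cannot be removed from Theorem~\ref{thm:barrier}.

Under $Q_*$ with $\tau\le2$, we have $\|A\|_\op\le1$. Combining this with Theorems~\ref{thm:barrier} and~\ref{thm:below}, we obtain, for every $P$ without atoms,
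\[
\sup_Q\ \alpha=\begin{cases}+\infty&\text{if }\gamma\le2/\Tr H,\\[2pt] 1\quad\text{(not attained)}&\text{if }\gamma>2/\Tr H.\end{cases}
\]
This identity concerns only the matrices $A_i$, and its proof does not use (N).

\section{Examples}
\label{sec:examples}

\textbf{One-hot inputs.} Let $X=Re$, where $e$ is uniform on the canonical basis and $R>0$ is independent of $e$, and let $Q=P$. The matrix $M_n$ is diagonal, and
\[
\E\|M_n\|_p^p=d\Big(1+\frac{\E|1-\gamma R^2|^p-1}{d}\Big)^n .
\]
Hence \eqref{eq:comparison} and the upper bound in \eqref{eq:sandwich} are equalities. Here $\Tr H=\E R^2$ and $\gmax=2\,\E R^2/\E R^4$.

If $R^2\ge\frac12\E R^2$ a.s., the convex function $\gamma\mapsto\E|1-\gamma R^2|$ equals one at $0$ and at $2/\Tr H$, and has negative slope at $0$. Thus $\bar w_n\to w^*$ a.s.\ for all $\gamma<2/\Tr H$. The ratio $\E R^4/(\E R^2)^2$ between this threshold and $\gmax$ can be arbitrarily large.

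\textbf{Rotationally invariant inputs.} Here $u$ is uniform on the sphere and independent of $s$. Since $\E\|Av\|^p$ is the same for all unit vectors $v$, we have \citep[see also][]{dm}
\[
\kappa(p)=\E\big[(1-u_1^2+u_1^2(1-s)^2)^{p/2}\big].
\]
If $p>2$, $\E s^p<\infty$ and $\Prob(s\ne2)>0$, strict convexity gives
\[
\kappa(p)<\E\big[1-u_1^2+u_1^2|1-s|^p\big]=1+\frac{\E|1-s|^p-1}{d}.
\]
The range $p\le2$ in Theorem~\ref{thm:moments} is therefore optimal.

\textbf{Mini-batches.} Let $A=I-\gamma\hat H$, where $\hat H$ is any symmetric unbiased estimate of $H$ with rank at most $k\le d$. The points of a batch may be weighted and dependent. Then $\|A\|_1\ge d-2k+\gamma\Tr\hat H$, so by \eqref{eq:closed}, $\kappa(1)\le1$ requires $\gamma\le2k/\Tr H$.

\section{Conclusion}

The bound $2/\Tr H$ was found through second-order moments, but it is the exact limit of resampling for the consistency of averaged LMS. Except for one explicit family of designs, squared-norm sampling is the only way to reach it. Larger steps can be compatible with stable iterates, but the critical moment is then below one, and averaging makes the error grow.

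Several questions are left open. Theorem~\ref{thm:avg} does not cover the boundary case $\kappa(p)=1$. Its part (b) shows that the normalized error is unbounded, not that it tends to infinity in probability. Finally, it would be interesting to know when a robust aggregate of the iterates, such as a median, can make use of the step-sizes allowed by Theorem~\ref{thm:below}.

\section*{Appendix}

We prove the five theorems in order. Throughout, $S_n=\sum_{i=0}^{n-1}\eta_i=n\bar\eta_n$.

\subsection*{Proof of Theorem~\ref{thm:moments}}

The lower bound in \eqref{eq:sandwich} follows from \eqref{eq:kappa}. For the upper bound, let
\[
\Lambda_n=\E|M_n|^p,\qquad a_n=\frac1d\Tr\Lambda_n=\frac1d\,\E\|M_n\|_p^p .
\]
The $A_i$ are symmetric and i.i.d., so $M_n^T=A_1\cdots A_n$ has the law of $M_n$. Hence $M_{2n}$ has the law of $M'M^T$, where $M$ and $M'$ are independent copies of $M_n$. By polar decomposition, $M'M^T$ and $|M'|\,|M|$ have the same singular values. Using \eqref{eq:alt}, independence and the Cauchy--Schwarz inequality,
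\begin{equation}
\label{eq:doubling}
d\,a_{2n}=\E\big\||M'|\,|M|\big\|_p^p\ \ge\ \E\Tr\big(|M'|^p|M|^p\big)=\Tr(\Lambda_n^2)\ \ge\ d\,a_n^2 .
\tag{A.1}
\end{equation}
Iterating gives $a_n\le(a_{2^jn})^{2^{-j}}$, and the right-hand side tends to $\kappa(p)^n$ as $j\to\infty$.

For LMS, $\|A\|_p^p=d-1+|1-s|^p$, so \eqref{eq:comparison} is the case $n=1$. \qed

\subsection*{Proof of Theorem~\ref{thm:avg}}

\subsubsection*{Proof of part (a)}

We have $\eta_n=M_n\eta_0+\sum_{k=1}^nA_n\cdots A_{k+1}b_k$, where each $b_k$ is independent of the matrices applied to it. Since $\E\|M_n\|_\op^p$ decays geometrically, $\sup_n\E\|\eta_n\|^p<\infty$.

If $p\le1$, we conclude with $\max_{k\le n}\|S_k\|^p\le\sum_{i<n}\|\eta_i\|^p$. If $1<p\le2$, the vectors $\xi_i=(A_i-\E A)\eta_{i-1}+b_i$ are martingale differences bounded in $L^p$, and summing \eqref{eq:rec} gives
\[
\gamma HS_k=\eta_0-\eta_k+\sum_{i=1}^k\xi_i .
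\]
We have $\E\max_{k\le n}\|\eta_k\|^p\le\sum_{k\le n}\E\|\eta_k\|^p=O(n)$. By the Burkholder--Davis--Gundy inequality,
\[
\E\max_{k\le n}\Big\|\sum_{i\le k}\xi_i\Big\|^p\le C\,\E\Big(\sum_{i\le n}\|\xi_i\|^2\Big)^{p/2}\le C\sum_{i\le n}\E\|\xi_i\|^p=O(n).
\]

Now let $\kappa(1)<1$, and note that $\E\|\eps X\|<\infty$ always holds. Extend the samples to $i\in\mathbb Z$. The series $\tilde\eta_n=\sum_{k\le n}A_n\cdots A_{k+1}b_k$ converges in $L^1$ and defines a centered, stationary and ergodic sequence. Its averages tend to zero a.s. The differences $\eta_n-\tilde\eta_n=M_n(\eta_0-\tilde\eta_0)$ are a.s.\ summable, so $\bar\eta_n\to0$ a.s. \qed

\subsubsection*{Two lemmas}

For part (b), we must show that one large product of consecutive matrices makes $S_n$ large. The difficulty is that the expanded direction might not be excited beforehand, or that its contribution might be cancelled afterwards. We exclude both possibilities by varying a few samples on each side of the product.

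The vector $z_n=(S_n,\eta_n,1)\in\R^d\times\R^d\times\R$ satisfies $z_n=G_nz_{n-1}$, where
\[
G_n=\begin{pmatrix}I&I&0\\0&A_n&b_n\\0&0&1\end{pmatrix}.
\]
We write $\Prob_z$ for the law of this Markov chain started at an arbitrary $z=(x,v,1)$, and $[z]_1=x$ for the first block. Let $\mathcal G$ be the set of finite products of elements of the support of $G$, including the identity, and let $\mathcal A$ be its linear span, which is an algebra. Elements of $\mathcal G$ are block upper triangular, fix all vectors $(x,0,0)$, and preserve the last coordinate. The central block of $W\in\mathcal G$ is denoted by $W_{22}$.

\begin{lemma}
\label{lem:algebra}
Assume \textup{(N)}. There are $c_0>0$ and finite families $(D_i)$ and $(E_j)$ in $\mathcal A$ such that, for all $F,W\in\mathcal G$ and all $z$ with last coordinate $1$,
\[
\max_{i,j}\big\|[FD_iWE_jz]_1\big\|\ \ge\ c_0\|W_{22}\|_\op .
\]
\end{lemma}

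\begin{proof}
\emph{A projection.} The matrix $G$ is integrable and lies in $\mathcal A$ a.s., so $\bar G=\E G\in\mathcal A$. Since $\E b=0$,
\[
\bar G(x,v,t)=(x+v,(I-\gamma H)v,t).
\]
Let $K=(\gamma H)^{-1}$. Then $\bar G$ fixes the vectors $(x,0,t)$. On the complementary subspace $\{(-Kv,v,0)\}$, it acts by $v\mapsto(I-\gamma H)v$. Let $\phi$ be the characteristic polynomial of $I-\gamma H$, so that $\phi(1)\ne0$. The matrix $\Pi=\phi(\bar G)/\phi(1)$ belongs to $\mathcal A$ and is the projection
\[
\Pi(x,v,t)=(x+Kv,0,t).
\]

\emph{The matrices $E_j$.} Let $E_{x,v}$ be the map $(x',v',t)\mapsto t\,(x,v,0)$. Let $V$ be the subspace of all $v$ such that $E_{x,v}\in\mathcal A$ for some $x$. If $g$ is in the support of $G$, with blocks $A_g$ and $b_g$, then
\[
(g-I)\Pi=E_{0,b_g},\qquad gE_{x,v}=E_{x+v,A_gv}.
\]
Thus, a.s., $\eps X\in V$ and $XX^TV\subset V$. When $X\notin V$, this forces $\eps=0$ and $X\perp V$. By (N), $V=\R^d$. For each vector $v_j$ of the canonical basis, we can therefore choose $E_j=E_{x_j,v_j}\in\mathcal A$.

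\emph{The matrices $D_i$.} No $v\ne0$ satisfies $(A-\E A)v=0$ a.s. Otherwise $XX^Tv=Hv\ne0$, so $X$ would a.s.\ be parallel to $Hv$, which is impossible since $H$ is invertible and $d\ge2$. Hence there are finitely many $g_i$ in the support of $G$, and $c_1>0$, such that
\[
\max_i\|K(A_{g_i}-\E A)v\|\ge c_1\|v\|\quad\text{for all }v .
\]
Let $D_i=\Pi(g_i-\bar G)$, so that $D_i(x,v,0)=(K(A_{g_i}-\E A)v,0,0)$.

The vector $WE_jz$ has the form $(x,W_{22}v_j,0)$, and $F$ fixes its image under $D_i$. Therefore
\[
[FD_iWE_jz]_1=K(A_{g_i}-\E A)W_{22}v_j ,
\]
and the lemma holds with $c_0=c_1/\sqrt d$.
\end{proof}

\begin{lemma}
\label{lem:windows}
Assume \textup{(N)}. There are an integer $m$ and $\delta>0$ such that, for all starting points $z$, all integers $J,L\ge1$ and all $t>0$,
\[
\max_{1\le n\le(2m+1)JL}\Prob_z\big(\|S_n\|\ge\delta t\big)\ \ge\ \delta\Big(1-\big(1-\Prob(\|M_L\|_\op\ge t)\big)^J\Big).
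\]
\end{lemma}

\begin{proof}
Choose $m$ such that products of length at most $m$ span $\mathcal A$. Let $U$ be a product of $\ell$ independent copies of $G$, where $\ell$ is independent of them and uniform on $\{0,\dots,m\}$. The support of $U$ spans $\mathcal A$. Let $U'$ be an independent copy of $U$.

Fix a norm on the finite-dimensional space of bilinear maps $\beta:\mathcal A\times\mathcal A\to\R^d$. We claim that there is $\delta_1>0$ such that
\[
\Prob\big(\|\beta(U',U)\|\ge\delta_1\|\beta\|\big)\ge\delta_1\quad\text{for all }\beta .
\]
Otherwise, there would be maps $\beta_k$ of norm one with $\beta_k(U',U)\to0$ in probability. A limit point $\beta$ would have norm one and satisfy $\beta(U',U)=0$ a.s. It would vanish on the product of the supports, hence on $\mathcal A\times\mathcal A$, which is a contradiction.

By Lemma~\ref{lem:algebra}, the map $\beta(D,E)=[FDWEz]_1$ has norm at least a fixed multiple of $\|W_{22}\|_\op$. So there is $\delta>0$ such that, for all $F,W\in\mathcal G$ and all $z$ with last coordinate $1$,
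\begin{equation}
\label{eq:spacer}
\Prob\big(\|[FU'WUz]_1\|\ge\delta\|W_{22}\|_\op\big)\ge\delta .
\tag{A.2}
\end{equation}

Now take copies $U_0,\dots,U_J$ of $U$ and copies $W_1,\dots,W_J$ of $G_L\cdots G_1$, all independent, and let
\[
Z=U_JW_JU_{J-1}\cdots U_1W_1U_0\,z .
\]
Condition on $W_1,\dots,W_J$, and let $j$ be the first index that maximizes $\|(W_j)_{22}\|_\op$. Condition also on all the $U_i$ except $U_{j-1}$ and $U_j$. Then \eqref{eq:spacer} applies. The blocks $(W_j)_{22}$ are independent copies of $M_L$, so
\[
\Prob\big(\|[Z]_1\|\ge\delta t\big)\ \ge\ \delta\,\Prob\big(\max_j\|(W_j)_{22}\|_\op\ge t\big)=\delta\Big(1-\big(1-\Prob(\|M_L\|_\op\ge t)\big)^J\Big).
\]
On the other hand, given only the lengths of the $U_i$, the vector $Z$ has the law of $z_n$ under $\Prob_z$, where $n$ is the total length. Since $1\le n\le JL+(J+1)m\le(2m+1)JL$, the left-hand side is an average of the probabilities in the statement.
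\end{proof}

\subsubsection*{Proof of part (b)}

Since $\kappa(p)>1$, \eqref{eq:closed} and Fatou's lemma provide $0<q<p$ with $\kappa(q)>1$. Suppose that, for some $C$, we had $\Prob(\|M_L\|_\op\ge t)\le CLt^{-p}$ for all $L\ge1$ and $t\ge1$. Integration would give $\E\|M_L\|_\op^q\le1+CLq/(p-q)$, and hence $\kappa(q)\le1$.

Thus, for every $C>0$, there are $L$ and $t$ with $\pi=\Prob(\|M_L\|_\op\ge t)>CLt^{-p}$. We apply Lemma~\ref{lem:windows} with $J=\lceil1/\pi\rceil\le2/\pi$. Then
\[
1-(1-\pi)^J\ge\tfrac12,\qquad (2m+1)JL\le(4m+2)\,t^p/C .
\]
As $C$ is arbitrary, we obtain:
\begin{equation}
\label{eq:uniform}
\text{for all $R>0$ and all $z$, there is $n\ge1$ with }\ \Prob_z\big(\|S_n\|\ge Rn^{1/p}\big)\ge\delta/2 .
\tag{A.3}
\end{equation}
With $z=(0,\eta_0,1)$, this says that $n^{-1/p}\|S_n\|$ is not bounded in probability.

For the almost sure statement, let $\Omega_R$ be the event that $\|S_n\|\le Rn^{1/p}$ for all $n\ge1$, and let $\mathcal F_k$ be generated by the first $k$ samples. Apply \eqref{eq:uniform} from the state $z_k$, with $2R(k+1)^{1/p}$ in place of $R$. Since $k+n\le(k+1)n$, the Markov property gives $\Prob(\Omega_R\mid\mathcal F_k)\le1-\delta/2$ for all $k$. By Lévy's zero-one law, these conditional probabilities converge a.s.\ to the indicator of $\Omega_R$. Hence $\Prob(\Omega_R)=0$ for every $R$. \qed

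\subsection*{Proof of Theorem~\ref{thm:barrier}}

(a) If $\tau>2$, then $\E_Q|1-s|\ge\tau-1>1$. By dominated convergence, $\E_Q|1-s|^p>1$ for some $p<1$. Then \eqref{eq:comparison} gives $\kappa(p)>1$, so $\alpha\le p<1$. Theorem~\ref{thm:avg}(b) gives the rest, with $a=1/p-1$.

(b) By Theorem~\ref{thm:avg}(b), $\kappa(p)\le1$, so $\E_Q|1-s|^p\le1$ by \eqref{eq:comparison}. We use the following case of the inequality of \citet{rx}: for $1<p\le2$ and any real random variable $Z\in L^p$,
\[
\|Z\|_{L^p}^2\ \ge\ (\E Z)^2+(p-1)\|Z-\E Z\|_{L^p}^2 .
\]
With $Z=1-\tau r$, we get $1\ge(1-\tau)^2+(p-1)\tau^2\|r-1\|_{L^p(Q)}^2$, which is \eqref{eq:price}. \qed

\subsection*{Proof of Theorem~\ref{thm:rigidity}}

Let $\gamma_*=2/\Tr H$. Expectations are taken under $Q$, and $a_n$ and $\Lambda_n$ are defined with $p=1$.

\subsubsection*{Necessity}

By Theorem~\ref{thm:avg}(b), $\kappa(1)\le1$ for all $\gamma<\gamma_*$. By \eqref{eq:closed} and Fatou's lemma, $a_n\le1$ for all $n$ at $\gamma=\gamma_*$. We now fix this step-size, so that $s=2r$.

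We have $\E|1-s|\ge\E(s-1)=1$, with equality only if $s\ge1$ a.s. Since $a_1\le1$, it follows that $s\ge1$ a.s.\ and $a_1=1$. By \eqref{eq:doubling}, whenever $n$ is a power of two, $a_n=1$ and both inequalities in \eqref{eq:doubling} are equalities. The second equality, for $n=1$, gives $\Lambda_1=I$. The first shows that $|M|$ and $|M'|$ commute a.s.\ (Section~\ref{sec:algebra}).

Let $\mathcal S$ be the support of $A$. Its elements have the form $I-s\,uu^T$ with $s\ge1$ and $\|u\|=1$. By continuity, if $n$ is a power of two and $B,C$ are products of $n$ elements of $\mathcal S$, then $B^TB$ and $C^TC$ commute.

Let $\Gamma$ be the group generated by the reflections in $\mathcal S$, which are the elements with $s=2$. Let $\mathcal L$ be the set of lines $\R gu$, where $g\in\Gamma$ and $I-s\,uu^T\in\mathcal S$ for some $s\ne2$. For such a line, write $g^T$ as a product of $j$ reflections of $\mathcal S$. For $n>j$, the matrix $B=(I-s\,uu^T)^{n-j}g^T$ is a product of $n$ elements of $\mathcal S$, and
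\[
B^TB=I+\big((s-1)^{2(n-j)}-1\big)(gu)(gu)^T ,
\]
with a nonzero coefficient. Apply this to two lines of $\mathcal L$, with the same large power of two $n$. The orthogonal projections on the two lines commute, so the lines are equal or orthogonal. Hence $\mathcal L=\{\R e_1,\dots,\R e_k\}$ for some orthonormal family, possibly empty, and $\Gamma$ permutes these lines.

If $s\ne2$, then $u$ lies on a line of $\mathcal L$. Together with $s\ge1$, this proves (ii). If $I-2uu^T\in\mathcal S$ and $u^Te_i\ne0$, then $e_i-2(u^Te_i)u=\pm e_j$ for some $j$. So $u$ is parallel to $e_i$ or to $e_i\mp e_j$, which proves (i). Finally,
\[
0=\Lambda_1-I=\E\big[(s-2)uu^T\big]=2\sum_{i=1}^k\E\big[(r-1)1_{X\in\R e_i}\big]\,e_ie_i^T ,
\]
which is (iii).

\subsubsection*{Sufficiency}

We write $A(\gamma)$ and $M_n(\gamma)$ to show the step-size. Define the norm
\[
\nu(v)=\sum_{i=1}^k|e_i^Tv|+\|v_\perp\| ,
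\]
where $v_\perp$ is the component of $v$ orthogonal to all the $e_i$. If $X$ lies on none of the lines $\R e_i$, then by (i) and (ii), $A(\gamma_*)$ is a reflection that preserves $\nu$. If $X\in\R e_i$, then $\nu(A(\gamma_*)v)=\nu(v)+2(r-1)|e_i^Tv|$, because $r\ge1/2$. By (iii), $\E\,\nu(A(\gamma_*)v)=\nu(v)$. By convexity in $\gamma$,
\begin{equation}
\label{eq:nonexp}
\E\,\nu(A(\gamma)v)\le\nu(v)\qquad\text{for all $v$ and all }0\le\gamma\le\gamma_* .
\tag{A.4}
\end{equation}

Next, $\kappa(1)<1$ for all small step-sizes. Indeed, for a unit vector $v$, the bounds $\|Av\|\le\frac12(1+\|Av\|^2)$ and $\|Av\|\le1+s$ give
\[
\|Av\|\le1-s(u^Tv)^2+\min(s^2/2,\,2s).
\]
By dominated convergence, $\E\|Av\|\le1-\gamma\lambda_{\min}(H)+o(\gamma)$, uniformly in $v$.

Given $0<\gamma<\gamma_*$, we may thus choose $0<\gamma_0<\gamma$ and $n$ such that $\E\,\nu(M_n(\gamma_0)v)\le\nu(v)/2$ for all $v$. Write $A_i(\gamma)=\theta A_i(\gamma_0)+(1-\theta)A_i(\gamma_*)$ with $\theta\in(0,1)$, and expand $M_n(\gamma)$ as a convex combination of $2^n$ products. The term $M_n(\gamma_0)$ has weight $\theta^n$. Bounding the other terms with \eqref{eq:nonexp} gives
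\[
\E\,\nu(M_n(\gamma)v)\le(1-\theta^n/2)\,\nu(v).
\]
Hence $\kappa(1)<1$, and Theorem~\ref{thm:avg}(a) gives consistency. \qed

\subsection*{Proof of Theorem~\ref{thm:below}}

If $\tau<2$, take $Q=Q_*$. Otherwise, $\tau Q_*(\mathcal B)=\gamma\Tr H_{\mathcal B}\in(0,2)$ shows that $0<Q_*(\mathcal B)<1$. For $\theta\in(0,1)$, let
\[
Q=(1-\theta)\,Q_*(\,\cdot\mid\mathcal B)+\theta\,Q_*(\,\cdot\mid\mathcal B^c).
\]
On $\mathcal B$, $s$ equals $s_\theta=\gamma\Tr H_{\mathcal B}/(1-\theta)$, which is less than $2$ for small $\theta$. Outside $\mathcal B$, $s\le\tau/\theta$.

Let $v$ be a unit vector. On $\mathcal B$, concavity gives
\[
\|Av\|^p=\big(1-(2-s_\theta)\,s\,(u^Tv)^2\big)^{p/2}\le1-\tfrac p2(2-s_\theta)\,s\,(u^Tv)^2 .
\]
Outside $\mathcal B$, we use $\|Av\|^p\le1+s^p$. Since $\E_Q[s\,uu^T1_{\mathcal B}]=\gamma H_{\mathcal B}$,
\[
\E_Q\|Av\|^p\ \le\ 1-\tfrac p2(2-s_\theta)\,\gamma\,\lambda_{\min}(H_{\mathcal B})+\theta^{1-p}\tau^p .
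\]
As $p<1$, the right-hand side is less than one for small $\theta$, so $\kappa(p)<1$.

If $P$ has no atoms, neither does $Q_*$, and the sample space can be partitioned into finitely many sets $\mathcal B_i$ with $Q_*(\mathcal B_i)\le1/(d\tau)$. The matrices $H_{\mathcal B_i}$ sum to $H$, so the ranges of at most $d$ of them span $\R^d$. The union $\mathcal B$ of the corresponding sets has $H_{\mathcal B}$ invertible and $\gamma\Tr H_{\mathcal B}\le1$. \qed

\end{document}
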